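# A superlinear communication lower bound for common solutions of equilibrium problems on different subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two processors each hold some members of a publicly known list of $n$ equilibrium problems, posed on different subsets of $\mathbb R^d$, and exchange bits to find a common solution. For all large $d$ and all $n\ge d^C$, where $C$ is an absolute constant, we construct a list with the following property. Every randomized protocol with error at most $1/3$ needs $\Omega(d^{3/2}\log n/\sqrt{\log d})$ bits in the worst case to come within distance $1/3$ of the solution set, even when that set lies in the unit ball. The subsets are half-spaces and the bifunctions are zero. The same bound holds for linear feasibility and convex set disjointness, where the previous lower bound was of order $d\log n$. It also gives a negative answer to a question of Braverman, Kol, Moran and Saxena on proper learning of half-spaces. For reaching a residual $\varepsilon$ with $n^{-\sqrt{d/\log d}}\le\varepsilon\le n^{-10}$, we determine the worst-case cost up to a factor $O(\log n)$.

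## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $U\subset H$ be nonempty, closed and convex, and let $f:U\times U\to\mathbb R$ vanish on the diagonal. The solution set of the equilibrium problem for $f$ is
$$EP(f)=\{z\in U: f(z,y)\ge0,\ \forall y\in U\}.$$
We call $f$ pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$.

In 2008, Tran, Dung and Nguyen [2] extended the extragradient method to such problems. Hieu, Muu and Anh [3] gave parallel versions for finite families. The paper [1], which is our starting point, allows the bifunctions $f_i$ to have different domains $U_i$. At the iterate $x_\nu$, its algorithms compute
$$\begin{cases}y_{i,\nu}=\operatorname{argmin}\{\tfrac12\|y-P_{U_i}x_\nu\|^2+\rho f_i(P_{U_i}x_\nu,y):y\in U_i\},\\ z_{i,\nu}=\operatorname{argmin}\{\tfrac12\|y-P_{U_i}x_\nu\|^2+\rho f_i(y_{i,\nu},y):y\in U_i\},\end{cases}$$
and keep only the point $z_{i,\nu}$ farthest from $x_\nu$. After a fixed point step and a hybrid projection, the iterates converge strongly to $P_{\mathcal F}x_1$, where $\mathcal F$ is the common solution set.

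In these methods, a processor has to disclose a subset only when it is the farthest one that the processor holds. We ask how much *any* method must disclose before it gets close to $\mathcal F$. The question is already nontrivial for two processors when $H=\mathbb R^d$, $f_i=0$, and the $U_i$ are half-spaces from a known list of size $n$.

In 1987, Tsitsiklis and Luo [4] began the study of the communication cost of convex optimization. Kane, Livni, Moran and Yehudayoff [5] studied *convex set disjointness*, a dual form of our question. There, two parties hold subsets of a known set of $n$ points in $\mathbb R^d$ and must decide whether their convex hulls meet.

Vempala, Wang and Woodruff [6] considered constraints with $L$-bit coefficients; see also [8]. They proved that solving a linear system exactly needs $\Omega(d^2L)$ bits. In their setting $\log n$ has order $dL$, so this bound has order $d\log n$.

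The closest earlier work is that of Braverman, Kol, Moran and Saxena [7]. For convex set disjointness and linear feasibility, they proved the bounds
$$\Omega(d\log(n/d))\qquad\text{and}\qquad O(d^2\log d\,\log n).$$
They also showed that $O(d\log d\,\log n)$ bits suffice to find a classifier consistent with two jointly linearly separable samples. They asked whether this cost is attainable by a *proper* protocol, that is, one whose classifier is a half-space.

The order $d\log n$ is a natural barrier. By Carathéodory's theorem, $P_{\mathcal F}x_1$ is determined by at most $d$ of the half-spaces. By Helly's theorem, emptiness of $\mathcal F$ is certified by at most $d+1$ of them. Hence counting outputs or certificates cannot give a larger bound.

In this paper, we pass this barrier. For large $d$ and $n\ge d^C$, we prove the worst-case lower bound
$$\Omega\!\left(\frac{d^{3/2}\log n}{\sqrt{\log d}}\right)$$
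for randomized two-party protocols with unrestricted interaction and local computation. To our knowledge, this is the first lower bound of order larger than $d\log n$ for these problems. It answers the question of [7] in the negative. We do not close the remaining gap between the exponents $3/2$ and $2$.

The proof places nearly $\sqrt d$ search problems, each of size about $d$, in the same $d$ variables. Solving one problem unlocks a table that tells the later problems which variables are already occupied.

Hiding a table at an address that is hard to compute is the cheat sheet idea of Aaronson, Ben-David and Kothari [9], which followed the pointer functions of Göös, Pitassi and Watson [10]. We pass from queries to communication by the lifting theorem of [11]. The new ingredient is a system of linear inequalities that reuses its variables in this way.

## 2. PRELIMINARIES

From now on $H=\mathbb R^d$, $[m]=\{1,\dots,m\}$, and logarithms are to base $2$. A mapping $T:H\to H$ is *quasi-nonexpansive* if $\operatorname{Fix}(T)\ne\emptyset$ and
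$$\|Tx-w\|\le\|x-w\|,\qquad \forall x\in H,\ w\in\operatorname{Fix}(T).$$
The following examples put the problems of [1] in this form.

**Example 2.1.** Let $f:U\times U\to\mathbb R$ be pseudomonotone, continuous, and convex and subdifferentiable in its second variable. Suppose that $EP(f)\neq\emptyset$ and that, for some $c_1,c_2>0$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad\forall x,y,z\in U.$$
Let $0<\rho<1/(2\max\{c_1,c_2\})$, and let $Tx$ be the result of the two extragradient steps displayed in Section 1. The standard estimates of [12] (see [1, Lemma 2.4]) show that $T$ is quasi-nonexpansive with $\operatorname{Fix}(T)=EP(f)$.

**Example 2.2.** Let $V$ be closed and convex, and let $S:V\to H$ be nonexpansive with a fixed point. Then $T=\frac12(P_V+SP_V)$ is quasi-nonexpansive with $\operatorname{Fix}(T)=\operatorname{Fix}(S)$.

**Example 2.3.** If $U$ is a closed half-space and $f=0$, then Example 2.1 gives $T=P_U$ and $\|x-Tx\|=\operatorname{dist}(x,U)$.

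A *catalogue* is a list $T_1,\dots,T_n$ of quasi-nonexpansive mappings known to both processors. It is a *half-space catalogue* if every $T_i$ is as in Example 2.3. Processors 1 and 2 privately receive nonempty sets $I_1,I_2\subset[n]$. Put
$$\mathcal F=\bigcap_{i\in I_1\cup I_2}\operatorname{Fix}(T_i),\qquad \operatorname{res}(x)=\max_{i\in I_1\cup I_2}\|x-T_ix\|.$$
We consider three tasks:

* (T1) find $x$ with $\operatorname{res}(x)\le\varepsilon$;
* (T2) find $x$ with $\operatorname{dist}(x,\mathcal F)\le1/3$;
* (T3) decide whether $\mathcal F\neq\emptyset$.

In (T1) and (T2), it is promised that $\mathcal F$ is nonempty and lies in the closed unit ball.

A *protocol* may use shared randomness and any number of rounds. On every admissible input it must succeed with probability at least $2/3$. It is enough that one designated processor knows the output. The *cost* of a protocol is the largest number of bits it exchanges.

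Let $B=2^b$, and identify $\Lambda=\{0,\dots,B-1\}$ with $\{0,1\}^b$. Let $g:\Lambda\times\Lambda\to\{0,1\}$ be the inner product modulo $2$. For $X,Y\in\Lambda^N$, write $g^N(X,Y)=(g(X_i,Y_i))_{i\le N}$.

For a Boolean function $\Phi$ defined on a subset of $\{0,1\}^N$, let $Q(\Phi)$ be the least depth of a randomized decision tree that computes $\Phi$ with error at most $2/5$. The next lemma is the main theorem of [11], applied to $g$, whose discrepancy is at most $2^{-b/2}$.

**Lemma 2.4.** [11] *There are absolute constants $c_0,C_0>0$ with the following property. If $N\ge2$ and $b\ge C_0\log N$, then every protocol that computes $\Phi(g^N(X,Y))$ wherever it is defined, with processor 1 holding $X$ and processor 2 holding $Y$, has cost at least $c_0b\,(Q(\Phi)-C_0)$.*

**Lemma 2.5.** [13] *A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

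## 3. MAIN RESULTS

We first record an upper bound for comparison. It is the classical center of gravity method, whose distributed use appears in [4, 6], combined with the farthest-element rule.

**Algorithm 3.1.** (Parallel Center of Gravity Method)

**Step 0** Let $K_1$ be the closed ball of radius $2$ about the origin, and set $\nu=1$.

**Step 1** Both processors compute the centroid $x_\nu$ of $K_\nu$.

**Step 2** Each processor sends an index $i$ from its own set that maximizes $\|T_ix_\nu-x_\nu\|$. Let $z_\nu$ be the farther of the two points $T_ix_\nu$ from $x_\nu$.

**Step 3** If $\|z_\nu-x_\nu\|\le\varepsilon$, output $x_\nu$. Otherwise put
$$K_{\nu+1}=\{v\in K_\nu:\langle z_\nu-x_\nu,v-x_\nu\rangle\ge0\},$$
increase $\nu$ by one and return to Step 1.

**Lemma 3.2.** *For every catalogue of size $n\ge2$ and every $\varepsilon\in(0,1]$, Algorithm 3.1 solves (T1) with cost $O(d\log(4/\varepsilon)\log n)$.*

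*Proof.* Fix $w\in\mathcal F$. From $\|z_\nu-w\|\le\|x_\nu-w\|$, we get
$$\langle z_\nu-x_\nu,w-x_\nu\rangle\ge\tfrac12\|z_\nu-x_\nu\|^2 .$$
Hence every cut preserves the ball of radius $\varepsilon/2$ about $w$. After $\nu$ cuts, Lemma 2.5 gives $(\varepsilon/4)^d\le(1-1/e)^\nu$, so $\nu\le2d\log(4/\varepsilon)$. Each iteration transmits two indices. ∎

We now turn to the lower bound. Fix integers $m,k,\ell,B$ such that
$$m\ge12,\qquad 1\le k\le m/6,\qquad m\le\ell=2^h\le m^2,\qquad B=2^b\ge100\ell. \tag{3.1}$$
Put $\Sigma=\{0,1\}^h$ and $L=mh+1$. We call $j\in[k]$ a *stage*, $r\in[m]$ a *row*, $s\in\Sigma$ a *position*, and a three-element set $A\subset[m]$ an *address*.

**Construction 3.3.** (The hidden bit)

**Step 1** A *configuration* $\omega$ consists of:

* pairwise disjoint addresses $R_1,\dots,R_k$;
* positions $p_j(r)\in\Sigma$, where $p_1(r),\dots,p_k(r)$ are distinct for each row $r$;
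* bits $\beta_1,\dots,\beta_k$.

The *record* of stage $j$ is the string $w_j^*=(p_j(1),\dots,p_j(m),\beta_j)\in\{0,1\}^L$.

**Step 2** The string $Z=Z(\omega)$ consists of *grid bits* and *table bits*, given respectively by
$$Z[j,r,s]=\begin{cases}1,& s=p_j(r)\text{ and } r\notin R_j,\\0,&\text{otherwise,}\end{cases}\qquad Z[j,A,t]=\begin{cases}w^*_{j,t},&A=R_j,\\0,&\text{otherwise,}\end{cases}$$
where $t\in[L]$. Its length is $N=k\big(m\ell+\binom m3L\big)$.

**Step 3** Define $\Phi(Z(\omega))=\beta_1\oplus\dots\oplus\beta_k$. This is well defined: $R_j$ is the set of rows with no $1$ at stage $j$, and the table at that address contains $\beta_j$.

**Lemma 3.4.** $Q(\Phi)\ge10^{-5}km\ell$.

*Proof.* Put $q=Q(\Phi)$ and choose $\omega$ uniformly at random. By averaging, some deterministic tree of depth at most $q$ errs with probability at most $2/5$. For some stage $j$, it makes at most $q/k$ queries to stage $j$ in expectation.

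Put $q'=20q/k$. Make the tree stop and output $0$ whenever it is about to exceed $q'$ queries to stage $j$. By Markov's inequality, the new tree is correct with probability at least $11/20$. Fix the data of all other stages so that this remains true.

Under this conditioning, the following objects are independent and uniform:

* the bit $\beta_j$;
* the address $R_j$, among the triples in a set of $m'\ge m/2$ rows;
* each $p_j(r)$, in a set of $\ell'=\ell-k+1\ge\ell/2$ admissible positions.

Define a reference string $Z'$ that agrees with $Z$ outside stage $j$. At stage $j$, all its table bits are $0$, and in every row $r$ we set $Z'[j,r,s]=1$ exactly when $s=p_j(r)$.

The run on $Z'$ is independent of $(R_j,\beta_j)$. Its output therefore equals $\Phi(Z)$ with probability $1/2$. The runs on $Z$ and $Z'$ coincide unless the run on $Z'$ does one of the following at stage $j$:

(a) it finds the $1$ in a row belonging to $R_j$;

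(b) it queries a table bit with address $R_j$.

To bound (a), fix a row $r$ and all $p_j(r')$ with $r'\ne r$. Let $s_1,\dots,s_\kappa$ be the distinct admissible positions of row $r$ that are queried at stage $j$, in order, when all answers in this row of stage $j$ are $0$. On $Z'$, the $1$ in this row is found with probability $\kappa/\ell'$. The position $s_i$ is queried unless $p_j(r)\in\{s_1,\dots,s_{i-1}\}$. So the expected number of queries to this row is at least
$$\sum_{i=1}^{\kappa}\Big(1-\frac{i-1}{\ell'}\Big)\ge\frac\kappa2 .$$
Averaging and summing over the rows, we see that the expected number of rows whose $1$ is found is at most $2q'/\ell'\le4q'/\ell$. Each row belongs to $R_j$ with probability at most $6/m$, independently of the run. Thus (a) has probability at most $24q'/(m\ell)$.

Since $\binom{m'}3\ge m^3/216\ge m\ell/216$, event (b) has probability at most $216q'/(m\ell)$. Consequently,
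$$\frac{11}{20}\le\frac12+\frac{240q'}{m\ell},$$
which gives $q\ge km\ell/96000$. ∎

Next we encode $\Phi$ by linear inequalities. There are $km\ell$ grid bits, but the $k$ stages will share one array of $m\ell$ vectors in $\mathbb R^5$.

**Construction 3.5.** (The half-spaces) Let $X,Y\in\Lambda^N$ be indexed like $Z$, and put $\eta=B^{-3}$.

**Step 1** Introduce vector variables $y_{r,s},z_{j,r}\in\mathbb R^5$ and real variables $a_{j,r},u_{j,t},v_{j,t},w_{j,t},\pi_j$. Put $\pi_0=0$. The number of scalar variables is
$$5m\ell+6km+3kL+k\le5m\ell+13kmh. \tag{3.2}$$

**Step 2** For $y=(\lambda_0,\dots,\lambda_4)\in\mathbb R^5$ and $\xi\in\Lambda$, define the linear forms
$$M(y)=\lambda_0,\qquad D_j(y)=\lambda_2-2j\lambda_1+j^2\lambda_0,\qquad E_\xi(y)=\lambda_4-2\xi\lambda_3+\xi^2\lambda_0,$$
and $\varphi_j=M-(B^2+1)D_j$. At the point $\psi(i,\xi')=(1,i,i^2,\xi',\xi'^2)$, their values are
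$$M=1,\quad D_j=(i-j)^2,\quad E_\xi=(\xi'-\xi)^2,\quad\varphi_j=1-(B^2+1)(i-j)^2. \tag{3.3}$$

For real $\lambda$, put $[\lambda;0]=\lambda$ and $[\lambda;1]=1-\lambda$. Thus $[\lambda;\alpha]$ is affine in $\lambda$ and equals $|\lambda-\alpha|$ when $\lambda\in[0,1]$. Define the affine expressions
$$\Delta_{j,A}=\sum_{r\in A}(1-a_{j,r}),\qquad G_{j,t}(\xi)=B^2v_{j,t}-2\xi Bu_{j,t}+\xi^2,\qquad \Gamma_{j,r,s}=\sum_{t=1}^h[w_{j,(r-1)h+t};s_t].$$

**Step 3** Both processors hold the bounds $0\le\lambda\le1$ for every scalar variable $\lambda$. For all values of the indices, they also hold
$$\sum_{r}a_{j,r}\le3, \tag{3.4}$$
$$\frac{\eta^j}2\Big(1-\sum_{i\le j}a_{i,r}\Big)\le\varphi_j\Big(\sum_sy_{r,s}-\sum_{i<j}z_{i,r}\Big), \tag{3.5}$$
$$\varphi_j(y_{r,s}-z_{i,r})\le B^4\eta^i\,\Gamma_{i,r,s}\qquad(i<j), \tag{3.6}$$
$$[\pi_j;\alpha\oplus\alpha']\le[\pi_{j-1};\alpha]+[w_{j,L};\alpha']\qquad(\alpha,\alpha'\in\{0,1\}). \tag{3.7}$$

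**Step 4** Processor 1, which knows $X$, holds in addition
$$E_{X[j,r,s]}(y_{r,s})\le B^2D_j(y_{r,s}), \tag{3.8}$$
$$G_{j,t}(X[j,A,t])\le B^2\Delta_{j,A}. \tag{3.9}$$

**Step 5** Processor 2, which knows $Y$, holds in addition
$$M(y_{r,s})\le E_\xi(y_{r,s})+D_j(y_{r,s})\quad\text{for all }\xi\in\Lambda\text{ with }g(\xi,Y[j,r,s])=0, \tag{3.10}$$
$$[w_{j,t};g(\xi,Y[j,A,t])]\le G_{j,t}(\xi)+\Delta_{j,A}\quad\text{for all }\xi\in\Lambda. \tag{3.11}$$

In the next two lemmas, we assume that $g^N(X,Y)=Z=Z(\omega)$ for a configuration $\omega$.

**Lemma 3.6.** *The system in Construction 3.5 has a solution.*

*Proof.* Put $\tau(r)=j$ if $r\in R_j$, and $\tau(r)=k+1$ if $r$ lies in none of the $R_j$. Set
$$y_{r,p_i(r)}=\eta^i\psi\big(i,X[i,r,p_i(r)]\big)\qquad\text{for }i<\tau(r),$$
and let all other $y_{r,s}$ be zero. This is consistent because the positions $p_i(r)$ are distinct. Let $a_{j,r}=1$ for $r\in R_j$ and $a_{j,r}=0$ otherwise. Finally, set
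$$z_{j,r}=y_{r,p_j(r)},\quad u_{j,t}=\frac{X[j,R_j,t]}B,\quad v_{j,t}=u_{j,t}^2,\quad w_{j,t}=w^*_{j,t},\quad \pi_j=\beta_1\oplus\dots\oplus\beta_j .$$
All scalar variables lie in $[0,1]$, and (3.4) and (3.7) are immediate.

Consider (3.5). If $j\ge\tau(r)$, both sides are zero. If $j<\tau(r)$, the left side is $\eta^j/2$. By (3.3), the right side is
$$\sum_{i=j}^{\tau(r)-1}\eta^i\big(1-(B^2+1)(i-j)^2\big)\ge\eta^j\Big(1-2B^2\sum_{i\ge1}i^2\eta^i\Big)\ge\eta^j\Big(1-\frac4B\Big)\ge\frac{\eta^j}2 .$$

In (3.6), both sides vanish if $s=p_i(r)$. Otherwise $\Gamma_{i,r,s}\ge1$, and (3.3) gives
$$\varphi_j(y_{r,s})-\varphi_j(z_{i,r})\le\eta^j+(B^2+1)k^2\eta^i\le B^4\eta^i .$$

Inequalities (3.8) and (3.10) are homogeneous and hold when $y_{r,s}=0$. So it suffices to check them at $\psi(i,\xi')$, where $\xi'=X[i,r,s]$ and $Z[i,r,s]=1$.

* If $j\ne i$, then $D_j\ge1$ and $0\le E_\xi\le B^2$ for every $\xi\in\Lambda$. Both inequalities follow.
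* If $j=i$, then (3.8) reads $0\le0$. Every $\xi$ occurring in (3.10) differs from $\xi'$, because $g(\xi',Y[i,r,s])=1$. Hence $E_\xi\ge1=M$.

It remains to check (3.9) and (3.11). We have $G_{j,t}(\xi)=(X[j,R_j,t]-\xi)^2\le B^2$. Moreover, $\Delta_{j,R_j}=0$, and $\Delta_{j,A}\ge1$ for $A\ne R_j$. This proves (3.9). The right side of (3.11) is at least $1$ unless $A=R_j$ and $\xi=X[j,R_j,t]$. In that case the left side is $[w^*_{j,t};Z[j,R_j,t]]=0$. ∎

**Lemma 3.7.** *Let $\delta\ge0$. Suppose that all scalar variables lie in $[0,1]$, and that each of the inequalities (3.4)–(3.11) holds after adding $\delta$ to its right side. Then*
$$|\pi_k-\Phi(Z)|\le B^{13k}\delta .$$

*Proof.* Put $\sigma_j=\Delta_{j,R_j}+\delta\ge\delta$. By (3.4),
$$a_{j,r}\le\sigma_j\qquad\text{for }r\notin R_j. \tag{3.12}$$
If $Z[j,r,s]=0$, then (3.10) is present with $\xi=X[j,r,s]$. Adding it to (3.8), we obtain
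$$\varphi_j(y_{r,s})\le2\delta\qquad\text{whenever }Z[j,r,s]=0. \tag{3.13}$$
Adding (3.9) and (3.11) with $A=R_j$ and $\xi=X[j,R_j,t]$, we obtain
$$|w_{j,t}-w^*_{j,t}|\le(B^2+1)\Delta_{j,R_j}+2\delta\le2B^2\sigma_j . \tag{3.14}$$
In particular, $\Gamma_{i,r,p_i(r)}\le2hB^2\sigma_i$ for all $i$ and $r$.

Now fix $j$ and $r\in R_j$. All grid bits $Z[j,r,s]$ are zero. Let $\Sigma'=\Sigma\setminus\{p_i(r):i<j\}$. Since the positions $p_i(r)$ are distinct, (3.13) and (3.6) give
$$\begin{aligned}\varphi_j\Big(\sum_sy_{r,s}-\sum_{i<j}z_{i,r}\Big)&=\sum_{s\in\Sigma'}\varphi_j(y_{r,s})+\sum_{i<j}\varphi_j\big(y_{r,p_i(r)}-z_{i,r}\big)\\&\le2\ell\delta+2hB^6\sum_{i<j}\eta^i\sigma_i .\end{aligned}$$
The addresses are disjoint, so (3.12) gives $a_{i,r}\le\sigma_i$ for $i<j$. It now follows from (3.5) that
$$\frac{\eta^j}2(1-a_{j,r})\le(2\ell+1)\delta+\Big(2hB^6+\frac12\Big)\sum_{i<j}\eta^i\sigma_i .$$
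Summing over the three rows of $R_j$ and using (3.1), we get
$$\eta^j\sigma_j\le(12\ell+7)\delta+(12hB^6+3)\sum_{i<j}\eta^i\sigma_i\le(B^7-1)\Big(\delta+\sum_{i<j}\eta^i\sigma_i\Big).$$
By induction, $\delta+\sum_{i\le j}\eta^i\sigma_i\le B^{7j}\delta$. Hence $\sigma_j\le B^{10j}\delta$.

Finally, apply (3.7) with $\alpha=\beta_1\oplus\dots\oplus\beta_{j-1}$ and $\alpha'=\beta_j$, for $j=1,\dots,k$. Together with (3.14), this yields
$$|\pi_k-\Phi(Z)|\le\sum_{j=1}^k(2B^2\sigma_j+\delta)\le3kB^{10k+2}\delta\le B^{13k}\delta .\qquad∎$$

**Theorem 3.8.** *There are absolute constants $c,C,d_0>0$ such that the following statements hold for all integers $d\ge d_0$ and $n\ge d^C$.*

*(a) For every $\varepsilon\in(0,n^{-10}]$, there is a half-space catalogue of size $n$ in $\mathbb R^d$ for which every protocol for (T1) has cost at least*
$$c\,d\,\min\Big\{\log\frac1\varepsilon,\ \sqrt{\frac d{\log d}}\,\log n\Big\}.$$

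*(b) There is a half-space catalogue of size $n$ in $\mathbb R^d$ for which every protocol for (T2), and every protocol for (T3), has cost at least*
$$c\,\frac{d^{3/2}\log n}{\sqrt{\log d}} .$$

*Proof.* We first choose the parameters. Take $C=\max\{8,9C_0\}$ and $m=\lfloor\frac13\sqrt{d/\log d}\rfloor$. Let $\ell$ be the power of two with $d/20<m\ell\le d/10$. Let $B=2^b$ be the largest power of two with $B^2\le n$. For now, let $k$ be any integer with $1\le k\le m/6$.

For large $d$, conditions (3.1) hold, and
$$N\le d^3,\qquad B\ge4d^3,\qquad b\ge\tfrac13\log n\ge C_0\log N .$$
Since $h\le\log d$, the number of variables in (3.2) is at most $d$. Add unused variables, also constrained to $[0,1]$, to make it exactly $d$.

Next we define the catalogue. Introduce coordinates $x\in\mathbb R^d$ in which the first coordinate is $x^{(1)}=\pi_k-\frac12$, and the other coordinates are the remaining variables divided by $d$. The box defined by the bounds on the variables then lies in the unit ball.

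The catalogue contains every half-space that occurs in Construction 3.5 for some $X,Y$, together with
$$U_+=\{x:x^{(1)}\ge\tfrac12\}.$$
There are $O(d^2)$ inequalities in Step 3, and at most $3BN$ possible inequalities in Steps 4 and 5. The total is at most $4Bd^3\le n$. We pad the list to size $n$ with unused half-spaces.

The set $I_1$ depends only on $X$, and $I_2$ depends only on $Y$. Suppose that $g^N(X,Y)=Z$ lies in the domain of $\Phi$. By Lemma 3.6, $\mathcal F$ is a nonempty subset of the unit ball. By Lemma 3.7 with $\delta=0$,
$$x^{(1)}=\Phi(Z)-\tfrac12,\qquad\forall x\in\mathcal F. \tag{3.15}$$
We claim also that
$$\operatorname{res}(x)\le n^{-10k}\quad\Longrightarrow\quad\big|x^{(1)}-\Phi(Z)+\tfrac12\big|\le\tfrac1{10}. \tag{3.16}$$

To prove this, put $\varepsilon'=n^{-10k}\le B^{-20k}$, and let $\bar x$ be the projection of $x$ onto the box. Each coordinate moves by at most $\varepsilon'$, so $\operatorname{res}(\bar x)\le2\sqrt d\,\varepsilon'$. Every variable in (3.4)–(3.11) has a coefficient of absolute value at most $B^4$. In the coordinates $x$, the normal vectors therefore have norm at most $d^{3/2}B^4$.

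Thus Lemma 3.7 applies to $\bar x$ with $\delta=2d^2B^4\varepsilon'\le B^5\varepsilon'$. The quantity to be bounded in (3.16) is at most $(B^{18k}+1)\varepsilon'\le2B^{-2}$, which proves the claim.

Each of the three tasks now reveals $\Phi(Z)$:

* For (T1) with $\varepsilon\le n^{-10k}$, the sign of $x^{(1)}$ determines $\Phi(Z)$, by (3.16).
* For (T2), the sign of $x^{(1)}$ determines $\Phi(Z)$, by (3.15).
* For (T3), give $U_+$ to processor 1 as well. By (3.15), the new system is feasible exactly when $\Phi(Z)=1$.

In each case, one more bit tells both processors the value $\Phi(Z)$. By Lemmas 2.4 and 3.4, the cost is at least
$$c_0b\,(10^{-5}km\ell-C_0)-1\ge c'\,kd\log n,$$
where $c'>0$ is absolute and $d$ is large. For (a), take
$$k=\Big\lfloor\min\Big\{\frac m6,\ \frac{\log(1/\varepsilon)}{10\log n}\Big\}\Big\rfloor\ge1 .$$
For (b), take $k=\lfloor m/6\rfloor$. ∎

Lemma 3.2 and Theorem 3.8(a) together give the following result.

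**Corollary 3.9.** *Let $d\ge d_0$, $n\ge d^C$ and $n^{-\sqrt{d/\log d}}\le\varepsilon\le n^{-10}$. In the worst case over catalogues of size $n$ in $\mathbb R^d$, the optimal cost of (T1) is $\Omega(d\log(1/\varepsilon))$ and $O(d\log(1/\varepsilon)\log n)$. Thus Algorithm 3.1 is optimal in this range up to a factor $O(\log n)$.*

**Corollary 3.10.** *Let $d\ge d_0$ and $n\ge d^C$. There is a set $W\subset\mathbb R^{d+1}$ with at most $2n+2$ points such that, when the processors hold subsets $W_1,W_2\subset W$, each of the following problems needs $\Omega(d^{3/2}\log n/\sqrt{\log d})$ bits:*

*(a) (convex set disjointness) decide whether $\operatorname{conv}W_1\cap\operatorname{conv}W_2=\emptyset$;*

*(b) (proper learning) given that these hulls are disjoint, find an open or closed half-space that contains $W_1$ and misses $W_2$.*

*Proof.* Use the catalogue from the proof of Theorem 3.8 with $k=\lfloor m/6\rfloor$, and put $\varepsilon=n^{-10k}$. Write its half-spaces as $\{x:\langle\mu_i,x\rangle\le\gamma_i\}$ with $\|\mu_i\|=1$. Define
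$$q_0=(0,\varepsilon/2),\qquad q_i=(-\mu_i,\gamma_i+\varepsilon/2)\quad(i\in[n]),\qquad W=\{\pm q_i:0\le i\le n\}.$$
The processors take $W_1=\{q_i:i\in I_1\cup\{0\}\}$ and $W_2=\{-q_i:i\in I_2\cup\{0\}\}$.

If $x\in\mathcal F$, then the functional $\langle\cdot,(x,1)\rangle$ is positive on $W_1$ and negative on $W_2$. Hence the hulls are disjoint.

Conversely, suppose that a half-space contains $W_1$ and misses $W_2$. Then some affine function $\langle\cdot,(x,\lambda)\rangle-\theta$ is nonnegative on $W_1$ and nonpositive on $W_2$, strictly so on one of the two sets. Evaluating it at $\pm q_0$ gives $\lambda>0$ and $|\theta|\le\lambda\varepsilon/2$. We may therefore assume $\lambda=1$. Evaluating it at the other points gives
$$\langle\mu_i,x\rangle\le\gamma_i+\varepsilon,\qquad\forall i\in I_1\cup I_2,$$
that is, $\operatorname{res}(x)\le\varepsilon$. By (3.16), a solution of (b) reveals $\Phi(Z)$.

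For (a), give $U_+$ to processor 1 as well. If $\Phi(Z)=1$, the system is feasible, so the hulls are disjoint. If $\Phi(Z)=0$, then (3.16) shows that no point has residual at most $\varepsilon$ for the enlarged system. Hence no separating half-space exists, and the two compact convex hulls meet. So a solution of (a) also reveals $\Phi(Z)$.

Both bounds now follow from Lemmas 2.4 and 3.4, as in Theorem 3.8. ∎

**Remark 3.11.** Corollary 3.10(b) shows that the cost $O(d\log d\,\log n)$ of [7, Theorem 2.1] cannot be attained by proper protocols, even randomized ones. Corollary 3.10(a) improves the lower bound of [7, Theorem 2.4] by a factor of order $\sqrt{d/\log d}$ when $n\ge d^C$.

**Remark 3.12.** On a half-space catalogue, an iteration of either algorithm in [1] needs only two transmitted indices, and the limit $P_{\mathcal F}x_1$ is determined by at most $d$ subsets. Nevertheless, on the catalogue of Theorem 3.8(b), every method that communicates by naming subsets must name $\Omega(d^{3/2}/\sqrt{\log d})$ of them in the worst case to come within $1/3$ of $\mathcal F$. This holds for any selection rule, step size or amount of memory.

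## 4. A NUMERICAL EXAMPLE

The following hand computation shows how the stages share one row. We take $B=8$, which is smaller than (3.1) allows, only to keep the numbers short.

**Example 4.1.** Here $\eta=1/512$ and $\varphi_j=M-65D_j$. Let $r\in R_3$. In the solution of Lemma 3.6, row $r$ has two nonzero vectors, $z_{1,r}=\eta\psi(1,\xi_1)$ and $z_{2,r}=\eta^2\psi(2,\xi_2)$. Inequality (3.5) takes the following values.

| Stage $j$ | Left side | Right side | Right side without subtracting the $z_{i,r}$ |
|---|---|---|---|
| 1 | $\eta/2$ | $7\eta/8$ | $7\eta/8$ |
| 2 | $\eta^2/2$ | $\eta^2$ | $\eta^2-64\eta$ |
| 3 | $0$ | $0$ | $-259\eta-64\eta^2$ |

The last column shows that the vectors of earlier stages must be subtracted, since otherwise stages 2 and 3 fail.

The subtraction must also be controlled. Suppose that $z_{2,r}$ could be increased by $\eta^2\psi(2,0)$. Then the right side at stage 3 would become $64\eta^2>\eta^3/2$, and $a_{3,r}=1$ would no longer be forced. Inequality (3.6) excludes this change by using the position $p_2(r)$ stored in the table of stage 2. The linear system reads that table with few variables, whereas a decision tree must first find its address $R_2$.
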